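# Optimal Quality-Preserving Speculative Search via Trunks and Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative search uses a small language model to reduce the cost of searching over the reasoning steps, or thoughts, of a large one. We determine how much cost can be removed without losing quality. Suppose that, from every partial thought, the large model's chance of beating any score threshold is at most a concave function $f$ of the small model's chance. We prove that $P$ large-model passes and $Q$ small-model passes can match large-model best-of-$N$ for

$$N\asymp \frac{P}{f(dP/Q)}+\frac{Q}{f'(0)},$$

and that no adaptive method can guarantee more. The constants are universal, and the disagreement $d$ is at most linear in the KL divergence between the models. The first term is attained by letting the large model write a trunk, from which the small model branches wherever their likelihood ratio has doubled. Methods that accept or regenerate whole thoughts achieve at best $P+Q/f'(0)$. For $f(y)=\sqrt y$, this is $P$ against $\sqrt{PQ/d}$. We also determine, up to logarithms, the number of large-model passes needed to reproduce the *distribution* of a beam-search expansion. This number can be far below the width, and the resulting search preserves final accuracy even when the reward model is wrong.

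## 1. Introduction

Tree search improves the reasoning of large language models by sampling many candidate thoughts at each node and keeping those that an evaluator scores highest (Yao et al., 2023). Most of the cost lies in producing the candidates. SpecSearch (Wang et al., 2025) drafts them with a small model, keeps the drafts that clear a score threshold, and regenerates the others with the large model.

The theory of such methods leaves their main question open. The analysis of SpecSearch assumes normal scores with geometrically decreasing means, and it does not bound cost. It also compares a generated thought with the *average* large-model thought, whereas search uses the *best* of many. Later methods have distributional guarantees, but the large model evaluates every candidate (Geuter et al., 2026; Cemri et al., 2025). How much large-model computation is really needed to do as well as large-model search?

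We answer this question with matching upper and lower bounds. The answer depends on letting the two models share a single thought. Wang et al. advocated collaboration at both the thought and token levels. Our results identify a form of that collaboration which is optimal, and show that it can be worth an unbounded factor.

Our contributions are as follows. (1) **A Trunk-and-Branch Generator.** We give a generator with no threshold and no learned component, together with a guarantee that holds for every pair of models. (2) **The Optimal Exchange Rate.** We determine, within universal constants, the search width that any pair of budgets can buy. (3) **A Separation from Whole-Thought Methods.** We compute their optimum exactly and show that it can be smaller by an unbounded factor. (4) **Lossless Search at Sublinear Cost.** We simulate each expansion of beam search with a nearly optimal number of large-model passes.

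## 2. Related Work

**Speculative Decoding.** Speculative sampling (Leviathan et al., 2023; Chen et al., 2023) preserves the large model's distribution while reducing its sequential steps. The large model still evaluates every emitted token, so $N$ thoughts require $N$ thoughts' worth of large-model computation. We reduce that quantity. Our trunks can themselves be produced by speculative sampling.

**Speculation over Reasoning Steps.** SpecSearch and reward-guided speculative decoding (Liao et al., 2025) accept drafts by their scores. Guided speculative inference (Geuter et al., 2026) and SPECS (Cemri et al., 2025) approximate a reward-tilted large model. They assume bounded likelihood ratios and reweight every draft by its large-model likelihood. Noorani et al. (2026) study routing between complete responses under separate budgets for the two models. Within one expansion, all these methods choose among complete samples from one model or the other. Theorem 4.7 gives the exact limit of that approach. Our guarantees use assumptions on scores and need no pointwise bound on likelihood ratios.

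**Switching Models within a Response.** Cemri et al. observe that a small model can finish the high-reward partial solutions of a large one, which is an empirical counterpart of our assumption. R2R (Fu et al., 2025) and RelayGen (Song et al., 2026) switch models along a single response. Chen et al. (2026) fork a student's trajectories at disagreements with its teacher, for training. We know of no earlier characterization of the search width obtainable from two budgets.

**Splitting and Guided Sampling.** Our lossless generator uses multilevel splitting, a classical idea (Kahn and Harris, 1951; Aldous and Vazirani, 1994) that has been applied to rare events in language models (Liu et al., 2026). Rohatgi et al. (2025) and Zhu and Lu (2026) analyze sampling from one model with a supplied approximate value function. Here the guide must be bought with small-model samples, and its multiplicative error may be unbounded. Our checkpoints are a stopping-time decomposition in the style of Calderón and Zygmund (1952).

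## 3. Background

**Thoughts and Evaluators.** Fix a node of the search tree. A thought is a string of $L$ tokens from finite alphabets, which may depend on the position. Shorter thoughts are padded. A thought may also be a whole solution. An *instance* consists of a large model $p$, a small model $q$, and an evaluator $V$ that maps thoughts to $[0,1]$. Both models give a next-token distribution at every prefix $s$. We write $p(t\mid s)$ for the probability of extending $s$ to $t$, and $p(t)$ when $s$ is the empty prefix $\varnothing$. For a set $A$ of thoughts, the *pass rates* at $s$ are

$$p_s=p(A\mid s),\qquad q_s=q(A\mid s).$$

**Generators and Their Cost.** A *small call* writes one thought token by token. It sees $q(\cdot\mid s)$ at each prefix, chooses the next token by any rule, and finally sees the score. A *large call* does the same and also sees $p(\cdot\mid s)$. Thus sampling from $p$ and verifying a draft under $p$ each cost one large call.

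A *generator* is any randomized adaptive sequence of calls that outputs thoughts it has written. It has *budget* $(P,Q)$ on a class of instances if, on each of them, it makes at most $P$ large calls and $Q$ small calls in expectation. Throughout, $P$ is a positive integer and $Q>0$.

A *whole-thought generator* draws fresh complete samples from $p$ and $q$ and outputs one of them. Its budget bounds the expected numbers of samples. It may act adaptively and inspect scores and probabilities for free. An expansion of SpecSearch is of this kind, since each of its corrected thoughts is an exact sample from $p$.

## 4. Speculative Search with Trunks and Branches

Section 4.1 states the objective and the ideas behind the method. Section 4.2 gives the generator, Section 4.3 gives a mechanism for lossless search, and Section 4.4 states the guarantees.

### 4.1 Overview of the Framework

**Definition 4.1 (Effective Width).** A generator with output $Z$ has effective width $N$ on an instance if, for every $\tau$,

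$$\Pr\big(V(Z)\le\tau\big)\le \exp\big(-N\,p(V>\tau)\big).$$

Large-model best-of-$N$ has effective width $N$. Conversely, $e^{-2Nx}\le(1-x)^N+e^{-N}$ on $[0,1]$. So effective width $2N$ matches the score of best-of-$N$ at every threshold, and in expectation, up to $e^{-N}$.

**Definition 4.2 (Profile).** A profile is a nondecreasing concave function $f:[0,\infty)\to[0,1]$ with $f(1)=1$. An instance has profile $f$ if $p_s\le f(q_s)$ for every prefix $s$ and every set $A=\{V>\tau\}$. We put $c_f=f'(0):=\lim_{y\downarrow0}f(y)/y\in[1,\infty]$.

Every instance has the profile $f\equiv1$. Smaller profiles describe better small models. Concavity gives

$$f(\lambda y)\le\lambda f(y)\qquad(\lambda\ge1).\tag{1}$$

Three informal observations guide the design.

**Motivation 1: Whole drafts help least where search matters most.** Under $f(y)=\sqrt y$, a score that the large model reaches once in $N$ tries may take the small model $N^2$ tries.

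**Motivation 2: The large model need not finish the thought.** Once a prefix has $q_s\approx1/m$, about $m$ drafts will complete it successfully. The large model would succeed from there with probability at most about $f(1/m)$. Handing over at such a prefix therefore gains a factor of about $1/f(1/m)$.

**Motivation 3: Few hand-over points are needed.** We cannot recognize the promising prefixes. But while the likelihood ratio since the last hand-over stays below 2, a draft launched there visits each prefix at least half as often as the large model does.

### 4.2 Trunk-and-Branch Thought Generator

**Definition 4.3 (Checkpoints and Disagreement).** The empty prefix is a checkpoint. Let $s$ be a nonempty prefix with $p(s)>0$, and let $t$ be its longest proper prefix that is a checkpoint. Then $s$ is a checkpoint if $p(s\mid t)>2q(s\mid t)$. The disagreement $d(p,q)=\sum_{\text{checkpoints }t}p(t)$ is the expected number of checkpoints on a large-model thought.

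**Lemma 4.4.** $d(p,q)\le 1+\min\{L,\ 6\,\mathrm{KL}(p\,\|\,q)\}$, where the divergence is between the laws of complete thoughts.

Let $C(s)$ be the set of tokens $a$ for which $sa$ is a checkpoint. A large call passing through $s$ reveals $C(s)$.

**Algorithm 1 (Trunks and Branches).** Given $m\ge1$, run $P$ independent rounds of the following steps, and return the highest-scoring thought written.

1. Sample $\mathrm{Poisson}(m)$ thoughts from $q$.
2. Sample one thought from $p$, the *trunk*.
3. For every proper prefix $s$ of the trunk and every $a\in C(s)$, independently sample $\mathrm{Poisson}\big(m\,p(a\mid s)\big)$ completions of $sa$ from $q$. These are the *branches*.

Step 3 also branches through tokens that the trunk did not take. This captures rare tokens that only the large model would propose. Each checkpoint $t$ starts $m\,p(t)$ drafts per round in expectation, so the algorithm makes $P$ large calls and $Pm\,d(p,q)$ expected small calls. Once the trunks are written, all drafts can run in parallel.

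### 4.3 Lossless Screening Mechanism

Matching scores is not enough if the evaluator can be fooled, and Wang et al. attribute their observed accuracy loss to this. We therefore also consider a stronger requirement.

**Definition 4.5 (Lossless Expansion).** Let $1\le b\le N$. A generator is $\varepsilon$-lossless if its output is within total variation distance $\varepsilon$ of the ranked list of the $b$ best among $N$ independent samples from $p$. Ties favor earlier samples.

We process $N$ virtual samples in order. The first $b$ are drawn directly. For each later sample, let $\tau$ be the $b$-th best score so far and let $A=\{V>\tau\}$. A sample outside $A$ is irrelevant. It therefore suffices to have a *screen*, which returns each $z\in A$ with probability $p(z)$ and returns $\bot$ otherwise. Our screen can return $\bot$ without calling the large model.

Fix an integer $H\ge1$, and put $\eta=2^{-H}$, $g_j=2^j\eta$ and $U_j=f(g_j)$ for $0\le j\le H$. For $1\le j\le H$, the *test* $T(s,j)$ draws $n_j=\lceil64\log(1/\delta)/g_j\rceil$ completions of $s$ from $q$. It passes if more than a fraction $3g_j/8$ of them lie in $A$. Tests are run on demand, and their outcomes are stored for the duration of the screen. The *level* $\ell(s)$ is the largest $j$ for which $T(t,j)$ passes at some prefix $t$ of $s$, including $s$ itself, or $0$ if there is none. Write $U(s)=U_{\ell(s)}$.

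**Algorithm 2 (Screen).** Given $A$ and an integer $B$:

1. With probability $1-\min\{1,B\,U(\varnothing)\}$, return $\bot$.
2. If $B\,U(\varnothing)\ge1$, sample $z$ from $p$. Return $z$ if $z\in A$, and $\bot$ otherwise.
3. Otherwise start one particle at $\varnothing$. Every particle completes its prefix by sampling from $p$. At each incomplete prefix $s$ that it visits, and for each token $a$, it independently creates a Poisson number of new particles at $sa$, with mean $p(a\mid s)\big(U(sa)/U(s)-1\big)$.
4. List the particles that end in $A$, and draw $I$ uniformly from $\{1,\dots,B\}$. Return the $I$-th thought in the list, or $\bot$ if the list is shorter.

Appendix A.4 chooses the parameters and implements Steps 1 and 3 at a cost independent of the vocabulary size.

### 4.4 Theoretical Guarantees and Optimality

All proofs are in Appendix A. The first guarantee needs no assumption on the models.

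**Theorem 4.6 (Amplification for Arbitrary Models).** Let $A$ be any set of thoughts. For $z\in A$ with $p(z)>0$, put

$$\omega(z)=\min_{s\text{ a prefix of }z}\frac{\max\{1,mq_s\}}{p_s}.$$

Algorithm 1 writes no thought in $A$ with probability at most

$$\exp\Big(-\frac P3\sum_{z\in A:\,p(z)>0}p(z)\,\omega(z)\Big).$$

In particular, on every instance with profile $f$ it has effective width $P/\big(3f(1/m)\big)$.

Each good thought is counted $\omega(z)\ge1$ times. A prefix that violates a profile thus affects only the thoughts passing through it. The algorithm does not know $f$, and it writes its candidates without consulting $V$. Since the candidates include a trunk, the undegraded quality condition of Wang et al., $\mathbb E\,V(Z)\ge\mathbb E_pV$, also holds for all models.

Our main theorem shows that the better of Algorithm 1 and plain sampling is optimal.

**Theorem 4.7 (Optimal Exchange Rate).** Let $f$ be any profile and let $d\ge2$. Consider the class of all instances with profile $f$ and disagreement at most $d$. Let $N^*(P,Q)$ be the supremum of the effective widths that a generator with budget $(P,Q)$ can guarantee on this class. Then

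$$\max\Big\{\frac{P}{3f(dP/Q)},\ P+\frac Q{c_f}\Big\}\ \le\ N^*(P,Q)\ \le\ \frac{25P}{f(dP/Q)}+\frac{2Q}{c_f}.$$

For whole-thought generators, the supremum is exactly $P+Q/c_f$.

To read this as a speedup, let a small call cost $1/\kappa$ of a large call, and suppose $c_f=\infty$. By (1), $P/f(dP/Q)$ is nondecreasing in both budgets. The best guaranteed width per unit cost therefore lies between

$$\frac1{6f(d/\kappa)}\quad\text{and}\quad\frac{25}{f(d/\kappa)}.$$

The lower value is attained with $Q=\kappa P$, for all such profiles at once. For whole-thought generators the corresponding supremum is $1$.

For lossless search we also limit how far the small model can outscore the large one. An instance is *$\rho$-dominated*, for $\rho\ge1$, if $q_s\le\rho\,p_s$ for all prefixes $s$ and all sets $\{V>\tau\}$. The case $\rho=1$ says that the large model's score stochastically dominates the small model's from every prefix.

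**Theorem 4.8 (Cost of Lossless Expansion).** Consider the class of $\rho$-dominated instances of length $L\ge2$ with profile $f$. Let $1\le b\le N$ and $0<\varepsilon\le1/16$.

(a) There is a factor $\Lambda=\mathrm{polylog}(NL/\varepsilon)$, with universal constants, such that an $\varepsilon$-lossless generator with budget $(P,Q)$ exists whenever

$$P\ \ge\ \Lambda\,N\,f\Big(\max\Big\{\frac{\rho b}{N},\ \frac{LP}{Q}\Big\}\Big).$$

(b) Every $\varepsilon$-lossless generator has $P\ge Nf(\rho b/N)/16-b$, however large $Q$ is.

(c) If $c_f=\infty$, every $\varepsilon$-lossless generator also has $P\ge Nf(LP/Q)/400$, provided $P$ is large enough in terms of $f$, $L$ and $Q/P$. For $f(y)=y^\gamma$ on $[0,1]$, with $0<\gamma<1$, it suffices that $P\ge L^{\gamma/(1-\gamma)}$.

Part (a) places no bound on the divergence between the models.

**Corollary 4.9 (Undegraded Final Accuracy).** Consider large-model beam search with width $N$, beam size $b$ and depth $K$. Suppose the instance at every node belongs to the class of Theorem 4.8. Then the whole search can be simulated within total variation $\varepsilon$ at expected cost

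$$bK\cdot N f\big(\max\{\rho b/N,\ L/\kappa\}\big)\cdot\mathrm{polylog}(NLK/\varepsilon),$$

in units of large calls. The probability of a correct final answer changes by at most $\varepsilon$, whatever the relation between $V$ and correctness.

## 5. Examples

The table evaluates the theorems for four profiles, given on $[0,1]$. Widths assume $Q\ge dP$, and optimal widths omit constants. The last column takes $b=\rho=1$, allows enough small calls, and omits logarithms.

| Profile $f(y)$ | Whole-thought width | Optimal width | Large calls for lossless best-of-$N$ |
|---|---|---|---|
| $1$ | $P$ | $P$ | $N$ |
| $\min\{1,\alpha+y\}$, $0<\alpha<1$ | $P$ | $\min\{P/\alpha,\ Q/d\}$ | $1+\alpha N$ |
| $y^\gamma$, $0<\gamma<1$ | $P$ | $P^{1-\gamma}(Q/d)^\gamma$ | $N^{1-\gamma}$ |
| $\Phi(\Phi^{-1}(y)+\Delta)$, $\Delta>0$ | $P$ | $P\,(Q/(dP))^{1-o(1)}$ | $N^{o(1)}$ |

**Example 1. No Assumption on Scores.** The first row shows that bounded disagreement alone permits at most a constant guaranteed speedup.

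**Example 2. Normal Scores.** The last row corresponds to an equal-variance version of the score model of Wang et al., imposed at every prefix. Here $\Phi$ is the normal distribution function, and the means are at most $\Delta$ standard deviations apart. Since $f(y)=y^{1-o(1)}$ as $y\to0$, the optimal speedup is $(\kappa/d)^{1-o(1)}$ as $\kappa/d\to\infty$.

**Example 3. Bounded $\chi^2$ Divergence.** Suppose the completion laws satisfy $1+\chi^2(p\,\|\,q)\le C$ from every prefix. Cauchy–Schwarz gives $p_s\le\sqrt{Cq_s}$ for every set $A$. For $Q\ge dP$, Algorithm 1 then has effective width at least $\frac13\sqrt{PQ/(Cd)}$. The bound on writing a thought in $A$ holds for every set, including the set of truly correct thoughts.

**Example 4. Constant Loss in Score.** The separation does not rely on events too rare to affect best-of-$N$. Take $f(y)=\sqrt y$, $p(A)=1/N$ and $q(A)=1/N^2$. A whole-thought generator finds $A$ with probability at most $P/N+Q/N^2$. Constant success therefore requires $N=O(P+\sqrt Q)$, against $\sqrt{PQ/d}$ for Algorithm 1. Appendix A.3 gives a similar form of the general converse.

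## 6. Conclusion

We determined, within constant factors, how much large-model search a small model can replace without loss of quality. In the examples above with an unbounded speedup, the gain comes from handing over inside a thought. Splitting guided by the small model extends the savings to lossless search.

The results measure computation in passes over a thought, rather than wall-clock latency, and optimality is in the worst case over the stated classes. The guaranteed gain appears only when $\kappa$ is well above $d$, or above $L$ for lossless search. We have not measured the profiles of real model pairs. Whether $L$ can be replaced by $d$ in Theorem 4.8(a) remains open.

## Appendix A. Theoretical Analysis

### A.1 Proof for Lemma 4.4

A thought has $L+1$ prefixes, which gives the first bound. For the second, assume the divergence is finite.

From a checkpoint $t$, the next *segment* runs to the next checkpoint, or to the end of the thought if there is none. Let $D_t$ be the KL divergence between its laws under $p$ and $q$. The log-likelihood ratio of a thought is the sum over its segments, so $\mathrm{KL}(p\|q)=\sum_tp(t)D_t$.

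Let $\alpha_t$ and $\beta_t$ be the probabilities under $p$ and $q$ that the segment ends in a new checkpoint. By definition, $\beta_t\le\alpha_t/2$. If $\alpha_t>0$, data processing and the inequality $x\log(x/y)\ge x-y$ give

$$D_t\ge\alpha_t\log\frac{\alpha_t}{\beta_t}+\beta_t-\alpha_t\ge\alpha_t\Big(\log2-\frac12\Big)\ge\frac{\alpha_t}6.$$

The middle step holds because the expression decreases in $\beta_t$ on $(0,\alpha_t]$. Finally, $\sum_tp(t)\alpha_t=d(p,q)-1$. ∎

### A.2 Proof for Theorem 4.6

We analyze one round and consider only prefixes with $p(s)>0$. We need three quantities.

First, let $\nu_s=\sum_zp(z\mid s)\,\omega(z)$, summed over the thoughts $z\in A$ with $p(z)>0$ that extend $s$. Then $\nu_s=\sum_ap(a\mid s)\nu_{sa}$ for incomplete $s$. The definition of $\omega$ gives

$$\nu_s\le\max\{1,mq_s\}.\tag{2}$$

Second, let $w_s=p(s\mid t)/q(s\mid t)$, where $t$ is the last checkpoint at or before $s$. Then $0<w_s\le2$, and $w_s=1$ at checkpoints. For $a\notin C(s)$ we have $w_{sa}=w_s\,p(a\mid s)/q(a\mid s)$.

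Third, given that the trunk passes through $s$, let $\psi_s$ be the probability that some branch launched at $s$ or later lands in $A$. For complete thoughts, $\psi_s=0$. Otherwise put

$$h_s=m\sum_{a\in C(s)}p(a\mid s)\,q_{sa},\qquad\bar\psi_s=\sum_ap(a\mid s)\,\psi_{sa}.$$

The number of successful branches launched at $s$ is $\mathrm{Poisson}(h_s)$, independently of the rest of the round. Hence $1-\psi_s=e^{-h_s}(1-\bar\psi_s)$, and so

$$\psi_s-\bar\psi_s=(e^{h_s}-1)(1-\psi_s)\ge h_s(1-\psi_s).\tag{3}$$

We claim that

$$\nu_s\le\frac{2mq_s}{w_s}+3\psi_s,\tag{4}$$

and prove it by backward induction on the length of $s$.

If $mq_s\ge1$, then (4) follows from (2) and $w_s\le2$. This covers complete thoughts in $A$. Complete thoughts outside $A$ have $\nu_s=0$.

If $mq_s<1$ and $\psi_s\ge1/3$, then (2) gives $\nu_s\le1\le3\psi_s$.

In the remaining case, $s$ is incomplete and $\psi_s<1/3$. Apply the induction hypothesis to each $sa$, separating the checkpoints from the other prefixes:

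$$\nu_s\le\sum_{a\notin C(s)}\frac{2m\,q(a\mid s)\,q_{sa}}{w_s}+2h_s+3\bar\psi_s\le\frac{2mq_s}{w_s}+2h_s+3\bar\psi_s.$$

By (3), $2h_s\le3(\psi_s-\bar\psi_s)$. This proves (4).

At the empty prefix, (4) gives $\nu_\varnothing\le3(mq_\varnothing+\psi_\varnothing)$. The drafts of Step 1 are independent of the branches. So the round misses $A$ with probability at most

$$e^{-mq_\varnothing}(1-\psi_\varnothing)\le e^{-\nu_\varnothing/3}.$$

Independence of the rounds gives the first assertion. For the second, take $A=\{V>\tau\}$. Monotonicity and (1) give $p_s\le f(q_s)\le f(1/m)\max\{1,mq_s\}$, so $\omega\ge1/f(1/m)$. ∎

### A.3 Proof for Theorem 4.7

**Achievability.** If $Q\ge dP$, apply Theorem 4.6 with $m=Q/(dP)$. Otherwise $f(dP/Q)=1$, and $P$ samples from $p$ suffice for the first term. For the second, draw $P$ samples from $p$ and $\mathrm{Poisson}(Q)$ samples from $q$. They miss $A=\{V>\tau\}$ with probability at most $e^{-Pp(A)-Qq(A)}$, and $q(A)\ge p(A)/c_f$. This is a whole-thought generator.

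**Whole-thought converse.** Take thoughts of one binary token, with $A=\{1\}$ and $V=\mathbf 1_A$. Let $q(A)=y$ and $p(A)=\lambda=\min\{f(y),\sqrt y\}$. This instance has profile $f$ and disagreement at most 2. The expected number of samples in $A$ is at most $P\lambda+Qy$. Effective width $N$ therefore requires $1-e^{-N\lambda}\le P\lambda+Qy$. As $y\to0$, we have $\lambda\to0$ and $y/\lambda\to1/c_f$. Hence $N\le P+Q/c_f$.

**General converse.** We hide one opportunity for success among $k$ positions that look alike.

**Lemma A.1.** Let $k,M,R\ge1$ and $r\ge0$ be integers. Put $\varphi=f(1/M)$, and suppose

$$f\big(1/(2^rMR)\big)\ge\varphi/R.\tag{5}$$

There is a family of 1-dominated instances of length $3k-1$, with profile $f$ and disagreement at most $2k$, that has the following property. For every generator with budget $(P,Q)$ on the family, there is a member with $V=\mathbf 1_A$ and $p(A)=\varphi/R$ on which the generator writes a thought in $A$ with probability at most

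$$\frac1R\Big(P+\frac{2Q}{kM}+\frac{Q}{2^rM}\Big).$$

*Proof.* **Construction.** A thought has the form $u_1a_1x_1\,u_2a_2x_2\cdots u_ka_k$, with $u_i\in[R]$, $a_i\in[M]$ and $x_i\in\{0,1\}$. Under $q$ all tokens are independent and uniform.

Every prefix that ends just before an $a$-token or an $x$-token carries a hidden *key*. The keys are independent and uniform on the corresponding alphabets. The model $p$ draws each $u$-token uniformly and sets each $x$-token equal to its key. It sets each $a$-token equal to its key with probability $\varphi$, and otherwise picks another symbol uniformly. No checkpoint ends in a $u$-token, so the disagreement is at most $2k$.

Call a prefix ending in $a_i$ a *ticket* if $a_i$ equals its key and so does every $x_l$ with $\max\{1,i-r\}\le l<i$. Draw a secret $(j,u^*)$ uniformly from $[k]\times[R]$. Let $A$ consist of the thoughts that have $u_j=u^*$ and whose prefix through $a_j$ is a ticket. The family contains, for every choice of keys, the instances $V=\mathbf 1_A$ and the *null* instance $V\equiv0$.

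**Pass rates.** Only the set $A$ needs checking. At a prefix from which $A$ is unreachable, both rates are zero. For the other prefixes there are three cases.

- Before $u_j$ is written, $p_s=\varphi/R$ and $1/(2^rMR)\le q_s\le1/(MR)$.
- Just after $u_j$, $p_s=\varphi$ and $q_s=1/M$.
- Once $a_j$ is written, both rates equal 1.

By (5) and $\varphi\ge1/M$, we always have $q_s\le p_s\le f(q_s)$.

**Reduction to the null run.** Run the generator on the null instance with the same keys and the same random choices. The two runs agree until a thought in $A$ has been written. Let $W$ be the number of distinct tickets written in the null run. That run is independent of the secret, and each ticket leads into $A$ for exactly one value of the secret. The average probability of writing a thought in $A$ is therefore at most $\mathbb EW/(kR)$.

**Counting tickets.** Call a prefix *exposed* once a large call has passed through it. Each large call exposes at most $k$ prefixes that precede an $a$-token, and each such prefix has at most one child that is a ticket. Tickets whose parent is ever exposed thus contribute at most $kP$ to $\mathbb EW$.

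Every other ticket is written by a small call while its parent is unexposed. Condition on the history before a small call. The keys at unexposed prefixes are still independent and uniform. The path of the call is independent of them, because $q$ and the null evaluator reveal nothing. Every extension of an unexposed prefix is unexposed.

Let $a_i$ be the first $a$-token on this path with an unexposed parent. A ticket at $a_{i+l}$ requires matching one unexposed $a$-key and at least $\min\{l,r\}$ unexposed bits. The expected number of such tickets on the path is at most

$$\frac1M\sum_{l=0}^{k-1}2^{-\min\{l,r\}}\le\frac{2+k2^{-r}}M.$$

Summing over calls gives $\mathbb EW\le kP+Q(2+k2^{-r})/M$. Some choice of keys and secret has success probability no greater than the average. ∎

Now choose $k=\lfloor d/2\rfloor$ and $M=\max\{1,\lfloor Q/(dP)\rfloor\}$. Then $k\ge d/4$ and $M\ge Q/(2dP)$, so

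$$\frac{Q}{kM}\le8P,\qquad\text{and also}\qquad\varphi\ge f(dP/Q).\tag{6}$$

Let $r$ be the largest integer in $[0,\lceil\log_2k\rceil]$ with $2^rM\varphi<c_f$, or $0$ if there is none. If $r=0$, then (5) follows from (1). Otherwise (5) holds for all large $R$, because $R\,f(1/(2^rMR))\to c_f/(2^rM)>\varphi$.

Effective width $N$ requires success probability at least $1-e^{-N\varphi/R}$. Applying Lemma A.1 and letting $R\to\infty$ gives

$$N\le\frac{17P}{\varphi}+\frac{Q}{2^rM\varphi}.$$

If $r=\lceil\log_2k\rceil$, the last term is at most $8P/\varphi$ by (6). Otherwise $2^{r+1}M\varphi\ge c_f$, and the last term is at most $2Q/c_f$. This proves the theorem. ∎

**A converse with constant loss.** Suppose $c_f=\infty$. Keep $k$ and $M$, and take $r=\lceil\log_2k\rceil$ and $R=100P$. Condition (5) holds once $P$ is large enough in terms of $f$, $d$ and $Q/P$. For $f(y)=y^\gamma$ it reads $R^{1-\gamma}\ge2^{r\gamma}$, so $P\ge d^{\gamma/(1-\gamma)}$ suffices. By Lemma A.1 and (6), every generator with budget $(P,Q)$ then succeeds with probability at most $1/4$ on some instance. On that instance, best-of-$N$ succeeds with probability at least $1-e^{-2}>0.86$ whenever

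$$N\ge200P/f(dP/Q).\tag{7}$$

### A.4 Proof for Theorem 4.8(a)

We may assume $\varepsilon\le1/N$, since this affects only $\Lambda$. Put $\eta_*=\max\{\rho b/N,LP/Q\}$. If $\eta_*>1/2$, then $f(\eta_*)\ge1/2$, and $N$ direct samples fit the budget. Otherwise let $\eta=2^{-H}$ be the least power of two that is at least $\eta_*$. Then $1\le H\le\log_2N$ and $f(\eta)\le2f(\eta_*)$. By (1), $U_j\le2^jf(\eta)$. Set

$$B=\big\lceil(H+2)\log\big(4(H+1)N/\varepsilon\big)\big\rceil.$$

A test $T(s,j)$ *errs* if it fails although $q_s>g_j/2$, or passes although $q_s\le g_j/4$. By the multiplicative Chernoff bounds, this has probability at most $e^{-n_jg_j/64}\le\delta$.

Imagine that all test outcomes of a screen are drawn in advance. In the *nominal* run, every erring outcome is reversed. We first condition on these corrected outcomes. They have four properties.

**(P1)** If $T(s,j)$ passes and $j\ge2$, then $q_s>g_{j-1}/2$, so $T(s,j-1)$ passes. Hence, for $j>\ell(s)$, we have $\ell(sa)\ge j$ exactly when $T(sa,j)$ passes. Likewise, for $j\ge1$, we have $\ell(\varnothing)\ge j$ exactly when $T(\varnothing,j)$ passes.

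**(P2)** We have $p_s\le U(s)$. This is clear at level $H$. At level $j<H$, the test $T(s,j+1)$ fails, so $q_s\le g_j$.

**(P3)** Every $z\in A$ has $q_z=1$, so $\ell(z)=H$ and $U(z)=1$.

**(P4)** For $z\sim p$ and $j\ge1$, we have $\Pr(\ell(z)\ge j)\le4\rho\,p(A)/g_j$. Indeed, the first prefix $s$ of level at least $j$ has $q_s>g_j/4$, and hence $p_s>g_j/(4\rho)$.

The next lemma shows that successful particles do not come in large clusters, however long the thought is. It is a branching analogue of the exponential-moment lemma of Khas'minskii (1959).

**Lemma A.2.** In the nominal run of Step 3, let $Y$ be the number of particles that end in $A$, and put $\theta=1+1/(H+1)$. Then $\mathbb E\,\theta^Y\le2$.

*Proof.* Let $Y_s$ be the same count for a process started from one particle at $s$. Put $X_s=\mathbb E\,\theta^{Y_s}-1$ and $\mu_s=p_s/U(s)$. By (P2), $\mu_s\le1$. We prove by backward induction that

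$$X_s\le\frac{\mu_s}{\ell(s)+1}.$$

For complete thoughts this follows from (P3). Otherwise let $j=\ell(s)$ and $\lambda_a=U(sa)/U(s)$. The particle's own move and its Poisson offspring are independent, so

$$1+X_s=\Big(1+\sum_ap(a\mid s)X_{sa}\Big)\exp\Big(\sum_ap(a\mid s)(\lambda_a-1)X_{sa}\Big).$$

Write $\mu_s=\sum_ap(a\mid s)\lambda_a\mu_{sa}=y+y'$. Here $y$ collects the tokens with $\ell(sa)=j$, for which $\lambda_a=1$, and $y'$ collects those with $\ell(sa)>j$. Move the latter tokens from the first factor into the exponent, using $1+\alpha+\beta\le(1+\alpha)e^\beta$ for $\alpha,\beta\ge0$. The induction hypothesis then gives

$$1+X_s\le\Big(1+\frac y{j+1}\Big)\exp\Big(\frac{y'}{j+2}\Big).$$

Since $y+y'\le1$,

$$\log\frac{j+1+y+y'}{j+1+y}\ge\frac{y'}{j+1+y+y'}\ge\frac{y'}{j+2}.$$

Thus $1+X_s\le1+\mu_s/(j+1)$, as claimed. In particular, $X_\varnothing\le1$. ∎

**Accuracy of one screen.** If $BU(\varnothing)\ge1$, the screen is exact. Otherwise consider Step 3. A particle at $s$ yields $p(a\mid s)U(sa)/U(s)$ particles at $sa$ in expectation. The expected number of particles at $s$ is therefore

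$$p(s)\,U(s)/U(\varnothing).\tag{8}$$

Step 3 is reached with probability $BU(\varnothing)$, and each of the first $B$ listed particles is returned with probability $1/B$. By (8) and (P3), each $z\in A$ is returned with probability at most $p(z)$. The total shortfall is $U(\varnothing)\,\mathbb E(Y-B)_+$. By Lemma A.2 and $\log\theta\ge1/(H+2)$,

$$\mathbb E(Y-B)_+\le\sum_{n>B}2\theta^{-n}=2(H+1)\theta^{-B}\le\frac\varepsilon{2N}.$$

So the nominal screen is within total variation $\varepsilon/(2N)$ of an exact screen.

**Large calls of one screen.** Each particle costs one large call. By (8), the expected number of large calls is at most $B\,\mathbb E_{z\sim p}U(z)$. This bound also covers Step 2, since $U(z)\ge U(\varnothing)$. By (P4), it is at most

$$B\Big(U_0+\sum_{j=1}^HU_j\,\frac{4\rho\,p(A)}{g_j}\Big)\le Bf(\eta)\Big(1+\frac{4H\rho\,p(A)}\eta\Big).\tag{9}$$

**Small calls of one screen.** For Step 1, draw $\xi$ uniformly from $[0,1]$ and find the least $j$ with $\xi\le BU_j$. Continue if $j=0$ or if $T(\varnothing,j)$ passes. By (P1), this has the required probability. Its expected cost is at most

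$$\sum_{j=1}^HBU_jn_j=O\big(Bf(\eta)H\log(1/\delta)/\eta\big).$$

If the screen continues, run all $H$ tests at $\varnothing$ and at every prefix that a particle visits. This determines the levels there.

To create offspring at $s$, do the following for each $j>\ell(s)$. Draw $\mathrm{Poisson}\big((U_j-U_{j-1})/U(s)\big)$ tokens from the known distribution $p(\cdot\mid s)$. For each drawn token $a$, create a particle at $sa$ if $T(sa,j)$ passes. By (P1) and Poisson thinning, the offspring counts are independent Poisson variables whose means telescope to those of Step 3.

Level $j$ uses at most $2^j$ such tests in expectation, each of cost $n_j$. Each particle therefore accounts for $O(LH\log(1/\delta)/\eta)$ expected small calls. The expected small cost of the screen is at most this factor times the right side of (9).

**All $N$ samples.** Let $A_i$ be the set used for sample $i>b$. With exact screens, the retained list is exactly the list in Definition 4.5. In that process, $\mathbb E\,p(A_i)$ is the probability that sample $i$ strictly beats the $b$-th best of its predecessors. By exchangeability this is at most $b/i$.

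The nominal sequence of lists is within total variation $\varepsilon/2$ of the exact one. So in the nominal run, $\mathbb E\,p(A_i)\le b/i+\varepsilon/2\le2b/i$. Now sum (9) over $i$, using $\rho b/\eta\le N$ and $b\le Nf(\eta)$. The expected number of large calls is at most

$$P_0=O\big(BH\log N\cdot Nf(\eta)\big),$$

and the expected number of small calls is $O(P_0\,LH\log(1/\delta)/\eta)$.

**Erring tests.** The expected number of tests and large calls in the nominal run is at most some $W_0=\mathrm{poly}(NL/\varepsilon)$, independent of $\delta$. The actual generator stops and outputs its current list if this count would exceed $W_1=\lceil4W_0/\varepsilon\rceil$. Choose $\delta=1/\mathrm{poly}(NL/\varepsilon)$ so that $\delta W_1\le\varepsilon/4$ and $\delta W_1^2n_1\le1$.

The actual and nominal runs agree until a test errs or the cap is reached. Each new test uses fresh samples, so the first event has probability at most $\delta W_1\le\varepsilon/4$. By Markov's inequality, the nominal run exceeds the cap with probability at most $\varepsilon/4$. The total error is thus at most $\varepsilon$. Runs with an erring test add at most $\delta W_1^2n_1\le1$ to each expected cost.

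For a suitable $\Lambda$, the generator therefore makes at most $\Lambda Nf(\eta_*)\le P$ large calls and at most $\Lambda Nf(\eta_*)L/\eta_*\le Q$ small calls in expectation. ∎

### A.5 Proof for Theorem 4.8(b) and (c)

**Part (b).** Put $\lambda=b/(4N)$, $y=\min\{1,\rho\lambda\}$ and $\varphi=f(y)\ge\lambda$. A thought is a pair $(u,a)\in[R]\times\{0,1\}$, followed by padding, and its score is $a$. Both models draw $u$ uniformly, and $q(1\mid u)=y$.

Declare each $u$ *special* independently with probability $\lambda/\varphi$. Set $p(1\mid u)=\varphi$ for special $u$, and $p(1\mid u)=\lambda$ otherwise. Before $a$ is written, the pass rates for score 1 satisfy $q_s=y$ and $\lambda\le p_s\le\varphi$. So every such instance has profile $f$ and is $\rho$-dominated.

Let $S\le b$ be the number of distinct special first tokens in the output list. First consider $N$ true samples from $p$, averaging over the instance. As $R\to\infty$, their first tokens are distinct with probability $1-o(1)$. Given that event, the pairs (special or not, score) are independent across samples. Each sample is special with score 1 with probability $\lambda$, and has score 1 with probability at most $2\lambda$.

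By Markov's inequality, with probability at least $1/2$, fewer than $b$ of the other samples have score 1. In that case a sample with score 1 is in the list. Hence $\mathbb ES\ge N\lambda/2-o(1)=b/8-o(1)$. An $\varepsilon$-lossless generator must therefore have $\mathbb ES\ge b/16-o(1)$.

A generator gains information on whether $u$ is special only by a large call through $u$. Each previously unexposed $u$ that appears in a large call or in the output is thus special with conditional probability $\lambda/\varphi$. It follows that $\mathbb ES\le(P+b)\lambda/\varphi$. Letting $R\to\infty$ and using (1),

$$P+b\ge\frac{b\varphi}{16\lambda}=\frac N4\,f\Big(\frac{\rho b}{4N}\Big)\ge\frac N{16}\,f\Big(\frac{\rho b}N\Big).$$

**Part (c).** Take $k=\lfloor(L+1)/3\rfloor$ and $d=2k$, so that $L/2\le d\le L$. Pad the instances of Lemma A.1 to length $L$. They belong to the class of the theorem. The converse with constant loss in Appendix A.3 shows that no generator is $\varepsilon$-lossless when (7) holds. By (1),

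$$N<\frac{200P}{f(LP/(2Q))}\le\frac{400P}{f(LP/Q)}.\qquad∎$$

### A.6 Proof for Corollary 4.9

Break ties first by parent and then by order of sampling. The next beam depends only on the ranked lists of the $b$ best children of the current beam's nodes, and there are at most $bK$ expansions. Apply Theorem 4.8(a) to each expansion, with error $\varepsilon/(bK)$ and $Q=\kappa P$. Each expansion then costs at most $2P$ in expectation, which gives the stated total.

Couple the simulated and true searches one expansion at a time. By a union bound, they produce identical beams throughout with probability at least $1-\varepsilon$. On that event they return the same answer. ∎
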